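# Achieving Zero Constraint Violation with the Fewest Rounds of Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained Markov decision process (CMDP) can be learned from a simulator in one batch of queries, or in many rounds that adapt to earlier answers. With no constraint, or with one linear constraint, a single batch is minimax optimal. We show that general constraints make learning inherently sequential, and we determine the number of rounds needed up to logarithmic factors. Let $\varphi$ be the Slater margin, and ask for an $\epsilon$-optimal policy with zero constraint violation. With $\tilde O(1/(\varphi\epsilon))$ rounds, a number of samples nearly linear in the number $SA$ of state-action pairs suffices. This round bound does not depend on the number of constraints and is only logarithmic in the horizon. With $c/(\varphi\epsilon)$ rounds, $S^{2-o(1)}A$ samples can be necessary, which is the cost of learning the whole model. A polynomial gap already appears for a single total variation constraint.

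## 1 Introduction

A CMDP asks for a policy that maximizes discounted reward subject to bounds on other discounted quantities (Altman 1999). Requirements such as fairness, or closeness to an expert, are convex conditions on the occupancy measure. One such condition can stand for exponentially many linear constraints.

Bai et al. (2022) showed that a conservative stochastic primal-dual algorithm (CSPDA) attains zero expected violation with $\tilde O(1/\epsilon^2)$ simulator calls. CSPDA draws each query from its current occupancy estimate, so every call waits for the previous one. Later methods query all pairs equally and can run all calls in parallel, but their bounds pay for the number of constraints or for an extra factor $S$ (Table 1, Appendix A). This leads to the question: *how many rounds of adaptive sampling are needed to achieve zero constraint violation without learning the transition model?*

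The answer is $\tilde\Theta(1/(\varphi\epsilon))$. Write $H=1/(1-\gamma)$ for the effective horizon. Our contributions are the following.

- **Polynomially many rounds are necessary** (Theorem 3). With $R\le c/(\varphi\epsilon)$ rounds, the sample complexity can exceed the one-constraint minimax rate by a factor of order $S/R^7$. For one total variation constraint, the factor is $\sqrt S/R^6$.
- **This many rounds suffice at every horizon** (Theorem 2). We give an algorithm with $\tilde O(1/(\varphi\epsilon))$ rounds and $\tilde O(SA)\cdot\mathrm{poly}(H/(\varphi\epsilon))$ samples. For long horizons, it uses fewer rounds than simulating one trajectory step by step. The proof rests on an entropy bound for the error caused by under-sampled pairs.
- **For short horizons, both resources can be optimal at once** (Theorem 1). An efficient batched variant of CSPDA uses $\tilde O(H/(\varphi\epsilon))$ rounds and $\tilde O(SAH^2/(\varphi\epsilon)^2)$ samples.

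## 2 Related work

**Unconstrained RL.** One uniform batch is minimax optimal with a generative model (Azar et al. 2013; Agarwal et al. 2020). Primal-dual methods for the linear program were developed by Wang (2020) and Jin and Sidford (2020). Algorithm 1 follows their template and that of CSPDA.

**Constrained RL.** For one linear constraint, Vaswani et al. (2022) proved that the zero-violation rate is $\tilde\Theta(SAH/(\varphi\epsilon)^2)$ in our normalization, and attained it in one round. For $I$ constraints, the one-round bound of Buckley et al. (2025) has a factor $I^3$. That of HasanzadeZonuzy et al. (2021), which allows small violations, has a factor $S$. Convex constraints are treated by Brantley et al. (2020), Miryoosefi and Jin (2022) and Bai et al. (2023). We know of no earlier lower bound on rounds in this setting.

**Learning in few rounds.** Doubly logarithmically many batches give near-optimal bandit regret (Perchet et al. 2016). Episodic RL needs roughly $H$ further batches (Zhang et al. 2022), because states must be reached, an obstacle that a simulator removes. Polynomial round lower bounds are known for convex optimization (Nemirovski 1994) and boosting (Karbasi and Larsen 2024). Our hard instance combines pointer chasing (Nisan and Wigderson 1993) with the random codebooks of Wyner (1975) and the mixture argument of Paninski (2008).

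**Tools for the upper bound.** Doubling the weights of offending items goes back to Clarkson (1995). Assadi (2024) used it to approximate matchings in $O(\log n/\epsilon)$ passes. We also use local exponential weights (Even-Dar et al. 2009), reusable simulator draws (Kearns et al. 1999), and Laplace noise as a guard against overfitting (Dwork et al. 2015).

## 3 Problem Formulation

There are $S$ states, $A\ge2$ actions and $m=SA$ pairs $x=(s,a)$. The learner knows the discount factor $\gamma$, the initial law $\rho$, the reward $r\in[0,1]^m$, and the constraint vectors $g^1,\dots,g^I\in[-1,1]^m$. It does not know the next-state laws $P_x$.

Policies may be randomized and history dependent. Let $\mu_h^\pi$ be the law of the $h$-th pair under $\pi$. The occupancy measure is $\lambda^\pi=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}\mu^\pi_h$. Occupancy measures are exactly the nonnegative zeros of
$$\psi(\lambda)=(1-\gamma)\rho+\sum_{x=(s,a)}\lambda(x)(\gamma P_x-\mathbf 1_s),$$
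and each is realized by a stationary policy (Altman 1999). The problem is
$$\max_\pi\ \langle\lambda^\pi,r\rangle\quad\text{s.t.}\quad\langle\lambda^\pi,g^i\rangle\ge0\quad\forall i\in[I].\tag{1}$$
An **$\epsilon$-solution**, for $0<\epsilon\le1$, is a policy that satisfies every constraint exactly and whose reward is within $\epsilon$ of the optimum.

**Assumption 1 (Strict feasibility).** For a known $\varphi\in(0,1]$, some policy has $\langle\lambda^\pi,g^i\rangle\ge\varphi$ for all $i$.

The number $I$ is unrestricted. For example, suppose some states come in pairs $y^+,y^-$, representing the same outcome for two groups. Write $\lambda(s)=\sum_a\lambda(s,a)$. The **imbalance constraint**
$$\beta\sum_y|\lambda(y^+)-\lambda(y^-)|\le\langle\lambda,g\rangle\tag{2}$$
bounds a total variation distance by a linear budget. It has the form (1), with one constraint for each choice of signs.

A learner with **$R$ rounds and $N$ samples** chooses, in each round, how many independent draws to request from each $P_x$. The choice may depend on earlier rounds and on internal randomness, and the total never exceeds $N$. The learner **succeeds** if it returns an $\epsilon$-solution with probability at least $9/10$, for every kernel satisfying Assumption 1. The notation $\tilde O$ hides powers of $\log(mH/(\varphi\epsilon))$.

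## 4 Algorithm Development

As in Bai et al. (2022), we tighten the constraints. Put $\kappa=\varphi\epsilon/2$ and $\alpha=\varphi\epsilon/160$, and define
$$\mathcal G=\Big\{\tfrac\varphi8r\Big\}\cup\Big\{\tfrac\varphi8r+\tfrac12(g^i-\kappa\mathbf 1):i\in[I]\Big\},\qquad F(\lambda)=\min_{g\in\mathcal G}\langle\lambda,g\rangle.$$
Since $\mathcal G\subset[-1,1]^m$, the function $F$ is concave and $1$-Lipschitz in $\ell_1$ on $\mathbb R^m$. Let $F^*=\max_\pi F(\lambda^\pi)$, attained by a stationary policy $\pi^*$. Both algorithms run $R$ rounds of $K$ iterations, and $T=RK$. Ties are broken by a fixed rule.

The first algorithm uses the fact that multiplicative updates move slowly. The current iterate therefore predicts the sampling needs of a whole round.

**Algorithm 1 (Batched primal-dual).** Set $K=\lceil7H/\alpha\rceil$, $R=K\lceil\log m\rceil$, $\eta=1/(4HK)$ and $\eta'=mH/\sqrt T$. Start from the uniform $\lambda_1$ and $v_0=0$. At the start of a round, set $n(x)=\lceil3m\lambda(x)\rceil$ for the current iterate $\lambda$, and request $K(n(x)+1)$ samples of each $x$. At iteration $t$:

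1. Choose $g_t\in\arg\min_{g\in\mathcal G}\langle\lambda_t,g\rangle$.
2. Form the empirical version $\hat\psi_t$ of $\psi(\lambda_t)$ from $n(x)$ unused samples of each $x$. Let $v_t$ be the Euclidean projection of $v_{t-1}-\eta'\hat\psi_t$ onto $[-H,H]^S$.
3. With one more unused sample $s'_x$ of each $x=(s,a)$, set $Z_t(x)=g_t(x)+\gamma v_t(s'_x)-v_t(s)$ and $\lambda_{t+1}\propto\lambda_te^{\eta Z_t}$.

Return $\bar\pi(a|s)\propto\bar\lambda(s,a)$, where $\bar\lambda=T^{-1}\sum_t\lambda_t$.

This method needs order $H/\alpha$ rounds because $Z_t$ can be as large as $2H$. The second algorithm avoids that cost by continuing to use under-sampled pairs, and evaluating policies pessimistically when it does. Set
$$\zeta=\alpha/8,\qquad L=\lceil H\log(2/\zeta)\rceil+1,\qquad B=2mL/\zeta^2.$$
Let $q_h=(1-\gamma)\gamma^{h-1}$ for $h<L$, and $q_L=\gamma^{L-1}$. The truncated occupancy $\ell^\pi=\sum_{h\le L}q_h\mu_h^\pi$ satisfies $\|\ell^\pi-\lambda^\pi\|_1\le\zeta$.

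A **table** $D$ with sizes $n(\cdot)$ holds, for every level $h<L$ and pair $x$, a list of $n(x)$ independent draws from $P_x$. To run a policy in $D$, start from $\rho$ and draw each next state uniformly from the list for the current level and pair. This defines $\mu_h^{\pi,D}$ and $\ell^{\pi,D}$. A run uses each level once, so $\mathbb E\,\ell^{\pi,D}=\ell^\pi$.

For a path $\omega=(x_1,\dots,x_L)$, the **planted table** $D^\omega$ is obtained by replacing the first entry of list $(h,x_h)$ with the state of $x_{h+1}$, for each $h<L$.

**Algorithm 2 (Planted primal-dual).** Set
$$R=\Big\lceil\frac{(28\log m+1)\log_2(2B)}{\zeta}\Big\rceil,\qquad K=\Big\lceil\frac{2L^2\log A}{R\zeta^2}\Big\rceil,\qquad\eta=\sqrt{\frac{2\log A}T}.$$
Start from the uniform policy $\pi_1$ and weights $w\equiv L$. In each round, request $K$ tables with sizes $\lceil w(x)\rceil$ and $K$ tables with sizes $1$. Iteration $t$ uses a fresh table of each kind, $D_t$ and $D_t'$.

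1. Draw $\xi_t\in\mathbb R^m$ with independent Laplace coordinates of scale $\zeta/m$. For any table $D$, let $g_t(D)\in\arg\min_{g\in\mathcal G}\langle\ell^{\pi_t,D}+\xi_t,g\rangle$.
2. Give each path the reward $\Phi_t(\omega)=\sum_hq_h\,g_t(D_t^\omega)(x_h)$.
3. For each history $\mathfrak h=(x_1,\dots,x_{h-1},s_h)$ with $h\le L$, let $Q_t(\mathfrak h,a)$ be the mean of $\Phi_t$ when $\pi_t$ continues from $(\mathfrak h,a)$ in $D'_t$. Set $\pi_{t+1}(a|\mathfrak h)\propto\pi_t(a|\mathfrak h)e^{\eta Q_t(\mathfrak h,a)}$.
4. Set the flag $f_t(x)=\mathbf 1\{\max_h\mu_h^{\pi_t,D_t}(x)>w(x)/B\}$.

After each round, multiply $w(x)$ by $1+\bar f(x)$, where $\bar f(x)$ is the mean flag in that round. Return the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_T$, acting arbitrarily after step $L$.

## 5 Convergence Analysis

Assumption 1 holds throughout this section.

### 5.1 Zero Violation for the Batched Method

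We first reduce the problem to maximizing $F$.

**Lemma 1 (Conservative gap).** If $F^*-F(\lambda^\pi)\le10\alpha$, then $\pi$ is an $\epsilon$-solution. Hence a learner with $\mathbb E[F^*-F(\lambda^{\bar\pi})]\le\alpha$ succeeds.

**Theorem 1.** For any number of constraints, Algorithm 1 succeeds with
$$R=O\Big(\frac{H\log m}{\varphi\epsilon}\Big),\qquad N=O\Big(\frac{SAH^2\log m}{\varphi^2\epsilon^2}\Big).$$

Both proofs are in Appendix B. An iteration takes $O(m)$ operations and one search for the most violated constraint.

### 5.2 Removing the Horizon from the Number of Rounds

For Algorithm 2, write $g_t=g_t(D_t)$, and let $\mathbb E_t$ denote expectation given the earlier iterations. The vector $g_t$ can overfit its table. Planting lets the policy update account for this.

**Lemma 2 (Regret inside the tables).** We have $\mathbb E\sum_t\langle\ell^{\pi^*,D_t}-\ell^{\pi_t,D_t},g_t\rangle\le T\zeta$.

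It remains to compare $\pi^*$ in a table with $\pi^*$ in the true model. The next inequality bounds the error of an empirical average by the entropy gained in averaging. It has no dimension factor. We write $\mathrm{Ent}$ for Shannon entropy.

**Lemma 3 (Error and entropy).** Let $X_1,\dots,X_n$, with $n\ge2$, be i.i.d. random probability vectors with average $\hat X$. Then
$$\mathbb E\|\hat X-\mathbb EX_1\|_1\le28\,\mathbb E\big[\mathrm{Ent}(\hat X)-\mathrm{Ent}(X_1)\big]+1/n.$$

These entropy gains telescope along a trajectory, so their total is at most $\log m$ at every horizon.

**Lemma 4 (Cost of flagged pairs).** There is a deterministic vector $\iota\ge0$ with $\sum_x\iota(x)\le28\log m+1$ such that, for all $t$,
$$\mathbb E_t\langle\ell^{\pi^*}-\ell^{\pi^*,D_t},g_t\rangle\le2\zeta+\sum_x\iota(x)\,\mathbb E_tf_t(x).$$

The learner does not know $\iota$. It is enough that the mean flags of any one pair have a logarithmic sum over all rounds.

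**Theorem 2.** For any number of constraints, Algorithm 2 succeeds with
$$R=O\Big(\frac{\log m}{\varphi\epsilon}\log\frac{mH}{\varphi\epsilon}\Big),\qquad N=\tilde O\Big(SA\Big(\frac H{\varphi\epsilon}\Big)^5\Big).$$

The proofs are in Appendix C.

## 6 Lower Bound on a Chain System

We now show that these rounds cannot be avoided. The hard system hides a chain of actions among many decoys. Using one hidden action creates a violation that only the next one can repair. The direction of that violation identifies the next action, but reading it takes many samples. A learner must therefore follow the chain one round at a time, or sample a large number of decoys heavily.

**Theorem 3.** There are universal constants $c,C>0$ such that the following holds. Let $\varphi\le1/20$, $\epsilon\le1/16$, $H\ge2\log_AS+4$, and
$$1\le R\le\frac1{480\varphi\epsilon},\qquad S\ge CR^4\log(SA).$$

**(a)** If $\log I\ge CR\log(SA)$, there is a problem with at most $I$ constraints on which every successful $R$-round learner has
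$$N\ge c\,\frac{SAH}{\varphi^2\epsilon^2}\,\min\Big\{\frac S{R^7},\frac{\log I}{R^5}\Big\}.$$

**(b)** There is a problem whose only constraint has the form (2), on which every successful $R$-round learner has
$$N\ge c\,\frac{SAH}{\varphi^2\epsilon^2}\cdot\frac{\sqrt S}{R^6}.$$

The proof is in Appendix D. It places no limit on computation or on the form of the returned policy. Theorems 2 and 3(a), with the one-round bound in Appendix A, give the threshold.

**Corollary 1 (Round complexity).** Let $S\to\infty$, with $\log A$, $H$ and $1/(\varphi\epsilon)$ all at most $S^{o(1)}$. Let $\varphi,\epsilon,H$ be as in Theorem 3, and leave $I$ unrestricted. The optimal number of samples with $R$ rounds is

- $S^{2+o(1)}A$ for every $1\le R\le1/(480\varphi\epsilon)$;
- at most $S^{1+o(1)}A$ for every $R\ge C\log^2(mH/(\varphi\epsilon))/(\varphi\epsilon)$.

Theorem 3 also applies when $\epsilon$ is very small. Suppose $H$ and $\log A$ are polylogarithmic in $S$. Then the rate $\tilde O(SA/(\varphi\epsilon)^2)$ requires $\tilde\Omega(\min\{1/(\varphi\epsilon),S^{1/7}\})$ rounds. If also $1/(\varphi\epsilon)\le S^{1/8}$, Algorithm 1 is optimal in both samples and rounds, up to logarithms.

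## 7 Conclusion

In large CMDPs with general constraints, zero violation at a sample cost nearly linear in $SA$ takes $\tilde\Theta(1/(\varphi\epsilon))$ rounds. Below this threshold, adaptivity does not improve the exponent of $S$ at all.

Some questions remain. The powers of $R$ in Theorem 3 are not optimized. Algorithm 2 takes time exponential in $L$, returns a history-dependent policy, and has a large polynomial factor in its sample bound. We do not know whether an efficient algorithm can match its round count at the minimax sample rate.

## References

- Agarwal, Kakade, Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. COLT.
- Altman (1999). *Constrained Markov Decision Processes.*
- Assadi (2024). A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. SOSA.
- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning.*
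- Bai, Bedi, Agarwal, Koppel, Aggarwal (2022). Achieving zero constraint violation for constrained reinforcement learning via primal-dual approach. AAAI. Concave utility version: *JAIR* (2023).
- Brantley et al. (2020). Constrained episodic reinforcement learning in concave-convex and knapsack settings. arXiv:2006.05051.
- Buckley, Papathanasiou, Spanopoulos (2025). Primal-dual sample complexity bounds for constrained Markov decision processes with multiple constraints. arXiv:2503.06751.
- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games.*
- Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM.*
- Dwork et al. (2015). Preserving statistical validity in adaptive data analysis. STOC.
- Even-Dar, Kakade, Mansour (2009). Online Markov decision processes. *Math. Oper. Res.*
- HasanzadeZonuzy, Kalathil, Shakkottai (2021). Model-based reinforcement learning for infinite-horizon discounted constrained Markov decision processes. IJCAI.
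- Jin, Sidford (2020). Efficiently solving MDPs with stochastic mirror descent. ICML.
- Karbasi, Larsen (2024). The impossibility of parallelizing boosting. ALT.
- Kearns, Mansour, Ng (1999). Approximate planning in large POMDPs via reusable trajectories. NIPS.
- Miryoosefi, Jin (2022). A simple reward-free approach to constrained reinforcement learning. ICML.
- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity.*
- Nisan, Wigderson (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory.*
- Perchet, Rigollet, Chassang, Snowberg (2016). Batched bandit problems. *Ann. Statist.*
- Vaswani, Yang, Szepesvári (2022). Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270.
- Wang (2020). Randomized linear programming solves the Markov decision problem in nearly linear (sometimes sublinear) time. *Math. Oper. Res.*
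- Wyner (1975). The wire-tap channel. *Bell Syst. Tech. J.*
- Zhang, Jiang, Zhou, Ji (2022). Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS.

# Supplementary Material

## A Preliminaries

**Table 1.** Zero-violation bounds for normalized values, with $\Delta=\varphi\epsilon$ and logarithms omitted.

| Method | Samples | Rounds |
|---|---|---|
| CSPDA (Bai et al. 2022), in expectation | $I\,SAH^2/\Delta^2$ | one per sample |
| Vaswani et al. (2022), $I=1$ | $SAH/\Delta^2$ | $1$ |
| Buckley et al. (2025) | $I^3SAH/\Delta^2$ | $1$ |
| Learning the model | $S^2AH^2/\Delta^2$ | $1$ |
| **Theorem 1** | $SAH^2/\Delta^2$ | $H/\Delta$ |
| **Theorem 2** | $SAH^5/\Delta^5$ | $1/\Delta$ |
| **Theorem 3 (lower bound)** | $S^2AH/(\Delta^2R^7)$ | $R\le c/\Delta$ |

The fourth row is standard. With $O((S+\log m)H^2/\alpha^2)$ samples per pair, all rows of $P$ are estimated within $\alpha/H$ in $\ell_1$, with probability at least $9/10$. Every occupancy measure is then estimated within $\alpha$. By Lemma 1, maximizing $F$ in the empirical model gives an $\epsilon$-solution.

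We use one fact about exponential weights (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). With $n$ options, a uniform start, step $\eta$ and payoffs in an interval of length $b$, the regret on every sequence of length $T$ is at most
$$\frac{\log n}\eta+\frac{\eta Tb^2}8.\tag{3}$$

## B Proofs for Section 5.1

### B.1 Proof of Lemma 1

Let $\lambda=\lambda^\pi$ and $\nu=(\kappa-\min_i\langle\lambda,g^i\rangle)_+$. Then $F(\lambda)=\frac\varphi8\langle\lambda,r\rangle-\frac\nu2$. Let $J^*$ be the value of (1).

Mix an optimal policy with the policy of Assumption 1, giving the latter weight $\epsilon/2$. This mixture has margin at least $\kappa$, so $F^*\ge\frac\varphi8(J^*-\epsilon/2)$. Since $10\alpha=\varphi\epsilon/16$, it follows that $\langle\lambda,r\rangle\ge J^*-\epsilon$.

Next mix $\pi$ with the policy of Assumption 1, giving the latter weight $\nu/(\nu+\varphi-\kappa)\le2\nu/\varphi$. This mixture also has margin at least $\kappa$. Hence
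$$F^*\ge\tfrac\varphi8\langle\lambda,r\rangle-\tfrac\nu4=F(\lambda)+\tfrac\nu4.$$
So $\nu\le40\alpha\le\kappa$, and every constraint holds. The last claim is Markov's inequality for the nonnegative gap. ∎

### B.2 Proof of Theorem 1

We have $|Z_t|\le1+\gamma H+H=2H$. One iteration therefore multiplies a coordinate of $\lambda_t$ by at most $e^{1/K}$, and $n(x)\ge m\lambda_t(x)$ holds throughout a round.

Put $\psi_t=\psi(\lambda_t)$ and $\xi_t=\psi_t-\hat\psi_t$. These errors are martingale differences, with conditional second moments $\mathbb E_t\|\xi_t\|_2^2\le\sum_x\lambda_t(x)^2/n(x)\le1/m$.

The samples in step 3 are fresh, and $\psi(\lambda^{\pi^*})=0$. Thus
$$\mathbb E\langle\lambda^{\pi^*}-\lambda_t,Z_t\rangle\ge\mathbb E\big[F^*-F(\lambda_t)-\langle v_t,\psi_t\rangle\big].$$
By (3) and the concavity of $F$,
$$\mathbb E\Big[F^*-F(\bar\lambda)-\frac1T\sum_t\langle v_t,\psi_t\rangle\Big]\le\frac{4H\log m}R+\frac H{2K}.\tag{4}$$

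For every $v\in[-H,H]^S$, the projection satisfies
$$2\eta'\langle\hat\psi_t,v_t-v\rangle\le\|v-v_{t-1}\|_2^2-\|v-v_t\|_2^2-\|v_t-v_{t-1}\|_2^2.$$
Also $\langle\xi_t,v_t-v_{t-1}\rangle\le\frac{\eta'}2\|\xi_t\|_2^2+\frac1{2\eta'}\|v_t-v_{t-1}\|_2^2$, and $\mathbb E\langle\xi_t,v_{t-1}\rangle=0$. So, even when $v$ depends on the whole run,
$$\mathbb E\sum_t\langle\psi_t,v_t-v\rangle\le\frac{SH^2}{2\eta'}+\frac{\eta'T}{2m}+H\sqrt S\;\mathbb E\Big\|\sum_t\xi_t\Big\|_2\le2H\sqrt T.\tag{5}$$

Let $\bar g\in\mathcal G$ attain $F(\lambda^{\bar\pi})$. Take for $v$ the unnormalized value function of $\bar\pi$ with reward $\bar g$. Its Bellman equation gives
$$F(\bar\lambda)+\langle v,\psi(\bar\lambda)\rangle\le\langle\bar\lambda,\bar g\rangle+\langle v,\psi(\bar\lambda)\rangle=(1-\gam)\langle\rho,v\rangle=F(\lambda^{\bar\pi}).$$
Since $\psi$ is affine, (4) and (5) yield $\mathbb E[F^*-F(\lambda^{\bar\pi})]\le6.5H/K\le\alpha$. Each iteration uses at most $5m$ samples. Lemma 1 completes the proof. ∎

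## C Proofs for Section 5.2

### C.1 Proof of Lemma 2

Condition on the earlier iterations and fix a policy $\pi$. Draw $D_t$ and run $\pi$ in it. The run reads one entry at each level, so its path has the true law under $(P,\pi)$. Given the path and the positions read, all unread entries remain independent with their original laws.

Up to the order within lists, this path and table are therefore distributed as $(\omega,D_t^\omega)$, where $\omega\sim(P,\pi)$ is independent of $D_t$. The map $g_t(\cdot)$ ignores the order within lists. Hence
$$\mathbb E_t\langle\ell^{\pi,D_t},g_t\rangle=\mathbb E_t\,\mathbb E_{\omega\sim(P,\pi)}\Phi_t(\omega).\tag{6}$$

Given $\Phi_t$, the mean of $Q_t$ over $D'_t$ is the true action-value function of $\pi_t$ for the terminal reward $\Phi_t$. Telescoping this function along a path of $\pi^*$, and using (6), gives
$$\mathbb E_t\langle\ell^{\pi^*,D_t}-\ell^{\pi_t,D_t},g_t\rangle=\mathbb E_t\sum_{h=1}^L\mathbb E_{\mathfrak h_h\sim(P,\pi^*)}\big\langle\pi^*(\cdot|s_h)-\pi_t(\cdot|\mathfrak h_h),\,Q_t(\mathfrak h_h,\cdot)\big\rangle.$$
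The law of $\mathfrak h_h$ does not depend on $t$, and $|Q_t|\le1$. Sum over $t$ and apply (3) at each history. The result is at most $L\sqrt{2T\log A}\le T\zeta$. ∎

### C.2 Proof of Lemma 3

Fix one coordinate. Write its values as $Y_i\ge0$, with average $\hat Y$ and mean $\mu$. We may assume $\mu>0$. Put
$$\delta=\mathbb E\frac{(Y_1-\mu)^2}{Y_1+\mu}.$$
For every $y\ge0$, considering $y\le2\mu$ and $y>2\mu$ separately gives
$$(y-2\mu)_+\le3\frac{(y-\mu)^2}{y+\mu},\qquad(\min\{y,2\mu\}-\mu)^2\le3\mu\frac{(y-\mu)^2}{y+\mu}.$$
Split $Y_i=(Y_i-2\mu)_++\min\{Y_i,2\mu\}$. Bound the deviation of the first part by twice its mean, and that of the second through its variance. This yields
$$\mathbb E|\hat Y-\mu|\le6\delta+\sqrt{3\mu\delta/n}\le7\delta+\mu/n.\tag{7}$$

Let $f(y)=y\log y$. The inequality $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$ implies
$$\frac{f(a)+f(b)}2-f\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{4(a+b)}.$$
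The average $\hat Y$ is an average of pairwise means. By the convexity of $f$,
$$\mathbb Ef(Y_1)-\mathbb Ef(\hat Y)\ge\mathbb E\frac{(Y_1-Y_2)^2}{4(Y_1+Y_2)}\ge\frac\delta4,$$
where the last step is Jensen's inequality in $Y_2$. Substitute this into (7) and sum over coordinates. ∎

### C.3 Proof of Lemma 4

**Step 1: Decomposition.** Write $\mu^*_h=\mu_h^{\pi^*}$, and let $\hat P_{h,x}$ be the empirical law of list $(h,x)$ in a table $D$. Define probability vectors on pairs by $W_L(s)=\sum_a\pi^*(a|s)\mathbf 1_{(s,a)}$ and
$$W_h(s)=\sum_a\pi^*(a|s)\big[(1-\gamma)\mathbf 1_{(s,a)}+\gamma\hat P_{h,(s,a)}W_{h+1}\big].\tag{8}$$
Here $pW$ means $\sum_{s'}p(s')W(s')$. The vector $W_h$ depends only on levels $h$ and above, and $\ell^{\pi^*,D}=\rho W_1$. Subtract the same recursion for the true kernel and telescope:
$$\ell^{\pi^*,D}-\ell^{\pi^*}=\sum_{h<L}\gamma^h\sum_x\mu_h^*(x)U_{h,x},\qquad U_{h,x}=(\hat P_{h,x}-P_x)W_{h+1}.\tag{9}$$

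**Step 2: The weights.** Let $\mathbb E^\circ$ refer to a table whose lists all have size $L$. Define
$$\iota(x)=\sum_{h<L}\gamma^h\mu_h^*(x)\,\mathbb E^\circ\|U_{h,x}\|_1.$$
Put $\mathcal E_h=\gamma^{h-1}\sum_s\mu_h^*(s)\,\mathbb E^\circ\mathrm{Ent}(W_h(s))$. Concavity of entropy in (8) gives
$$\mathcal E_h-\mathcal E_{h+1}\ge\gamma^h\sum_x\mu_h^*(x)\,\mathbb E^\circ\big[\mathrm{Ent}(\hat P_{h,x}W_{h+1})-P_x\mathrm{Ent}(W_{h+1})\big].$$
Condition on the levels above $h$, and apply Lemma 3 to the vectors $W_{h+1}(s')$ for the entries $s'$ of list $(h,x)$. Summing gives $\sum_x\iota(x)\le28\mathcal E_1+1\le28\log m+1$.

These weights also control larger tables. Choose $L$ entries without replacement from each list of $D_t$, independently across lists. The result has the law used in $\mathbb E^\circ$. Since $U_{h,x}$ is affine in the kernel of each level, its value in $D_t$ is the conditional mean of its value in the smaller table. Jensen's inequality gives
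$$\mathbb E_t\|U_{h,x}\|_1\le\mathbb E^\circ\|U_{h,x}\|_1.\tag{10}$$

**Step 3: Flagged lists.** Now take $D=D_t$, and let $O$ be the event $\mu_h^{\pi_t,D_t}(x)>w(x)/B$. It depends only on the levels below $h$, so it is independent of $U_{h,x}$. It also implies $f_t(x)=1$. By (10),
$$\big|\mathbb E_t\mathbf 1_O\langle U_{h,x},g_t\rangle\big|\le\mathbb E_tf_t(x)\cdot\mathbb E^\circ\|U_{h,x}\|_1.\tag{11}$$

**Step 4: Unflagged lists.** Fix one entry $s'$ of list $(h,x)$, and condition on all other entries of $D_t$. This fixes $W_{h+1}$ and determines whether $O$ occurs.

Outside $O$, a run of $\pi_t$ reads the chosen entry with probability at most $1/B$. Changing that entry thus moves $\ell^{\pi_t,D_t}$ by at most $2/B$ in $\ell_1$. Such a shift changes the Laplace density by a factor at most $e^{2m/(B\zeta)}=e^{\zeta/L}$. So the law of $g_t$ changes by at most $\zeta/L$ in total variation.

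Recompute $g_t$ with $s'$ replaced by an independent copy. This changes the mean of $\langle W_{h+1}(s'),g_t\rangle\in[-1,1]$ by at most $2\zeta/L$. The new mean equals that of $\langle P_xW_{h+1},g_t\rangle$. Averaging over the entries of the list gives
$$\big|\mathbb E_t\mathbf 1_{O^c}\langle U_{h,x},g_t\rangle\big|\le2\zeta/L.\tag{12}$$
Insert (11) and (12) into (9). ∎

### C.4 Proof of Theorem 2

A weight grows only when it is below $B$, and it at most doubles. Hence $w(x)\le2B$ always. Since $\log_2(1+u)\ge u$ on $[0,1]$, the sum of $\bar f(x)$ over all rounds is at most $\log_2(2B)$. Lemma 4 and the choice of $R$ give
$$\frac1T\,\mathbb E\sum_t\langle\ell^{\pi^*}-\ell^{\pi^*,D_t},g_t\rangle\le3\zeta.\tag{13}$$

The choice of $g_t$ implies $\langle\ell^{\pi_t,D_t},g_t\rangle\le F(\ell^{\pi_t,D_t})+2\|\xi_t\|_1$. Tables are unbiased, $F$ is concave, and $\mathbb E\|\xi_t\|_1=\zeta$. Therefore
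$$\mathbb E_t\langle\ell^{\pi_t,D_t},g_t\rangle\le F(\ell^{\pi_t})+2\zeta\le F(\lambda^{\pi_t})+3\zeta.\tag{14}$$
Finally, $\langle\ell^{\pi^*},g_t\rangle\ge F^*-\zeta$. Together with (13), Lemma 2, (14) and concavity, this gives $\mathbb E[F^*-F(\lambda^{\bar\pi})]\le8\zeta=\alpha$. Lemma 1 proves success.

For the sample count, $\sum_xw(x)f_t(x)\le B\sum_{h,x}\mu_h^{\pi_t,D_t}(x)=BL$. The total weight thus grows by at most $BL$ per round. Hence $N\le TL(mL+RBL+2m)=\tilde O(mH^5/\alpha^5)$. ∎

## D Proofs for Section 6

### D.1 The chain system

Put $k=R+2$, $\varphi'=20\varphi\le1$ and $\theta=8k\varphi'\epsilon\le1$. Put $h_0=\lceil\log_AS\rceil$. The assumption on $H$ gives $\gamma^{h_0+1}\ge1/2$.

The process starts at the root of a deterministic tree with branching at most $A$. The tree has $\lfloor S/8\rfloor+1$ leaves, all at depth $h_0$, and uses at most $S/2$ states. Spare actions at internal nodes duplicate other actions.

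One leaf is absorbing and is called **safe**. The pairs at the other leaves are called **arms**. Divide them into $k$ **links**, each with at least $M=\lfloor A\lfloor S/8\rfloor/k\rfloor$ arms. Write $(j,p)$ for arm $p$ of link $j$.

There are also blocks $j=0,\dots,k$ of absorbing states $(j,i,\pm)$, where $i\in[d]$ and $d=\lfloor S/(4(k+1))\rfloor$. All remaining states are unreachable.

An arm $x$ of link $j$ has two patterns in $[-1,1]^d$: a pattern $z_x^{\rm in}$ for block $j-1$ and a pattern $z_x^{\rm out}$ for block $j$. With probability $\gamma$ it stays at its leaf. Otherwise it chooses one of its two blocks and an index $i$ uniformly. It then takes the sign $\pm$ with probability $(1\pm\theta z(i))/2$, where $z$ is its pattern for that block.

Let $c_0=\gamma^{h_0}/(1+\gamma)$. For a policy with occupancy $\lambda$, put
$$u(x)=\lambda(x)/c_0,\qquad u_0=\lambda(\text{safe})/\gamma^{h_0}.$$
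These numbers form a probability vector, and every probability vector is attainable. They are determined by the policy alone, since the patterns do not affect the process before absorption. The flow equations give
$$Y_j:=\frac{2d}{\gamma c_0}\big(\lambda(j,\cdot,+)-\lambda(j,\cdot,-)\big)=\theta\Big(\sum_{x\in\text{link }j}u(x)z_x^{\rm out}+\sum_{x\in\text{link }j+1}u(x)z_x^{\rm in}\Big).\tag{15}$$

The reward is $1$ on arms and block states, and $0$ elsewhere. Its value is $\gamma^{h_0}(1-u_0)$. So if some feasible policy has $u_0=0$, every $\epsilon$-solution has $u_0\le2\epsilon$, which gives
$$\varphi'u_0\le\theta/(4k).\tag{16}$$

Set $p_1=1$, and draw $p_2,\dots,p_k$ independently and uniformly from $[M]$. Call $(j,p_j)$ the $j$-th **special arm**, and write $u_j=u(j,p_j)$. We also write $\langle y,z\rangle_d=d^{-1}\sum_iy(i)z(i)$ and $\vartheta=\theta^2/H$.

Each constraint below is $\Gamma/10\ge0$, where $\Gamma$ is an affine function of $(u,Y)$ or a minimum of such functions. Its constant term is at most $1$ in absolute value. As a function of $\lambda$, its coefficients are at most $2$ on the safe leaf, $4$ on arms, and $2/(\gamma c_0)\le8$ on block states, in absolute value. Since $\sum_x\lambda(x)=1$, the resulting constraint vectors lie in $[-1,1]^m$.

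### D.2 One link per round

Represent the simulator by an array containing an infinite sequence of samples for each arm. The learner reads each sequence in order. All other transitions may be given to it for free.

**Lemma 5 (Hidden chain).** Suppose the patterns are drawn at random so that every resulting instance satisfies Assumption 1, and every $\epsilon$-solution has $u_k\ge1/(2k)$. Suppose also that, for each $j<k$, the real array can be coupled to a dummy array with two properties:

1. The dummy array is independent of $(p_{j+1},\dots,p_k)$.
2. With probability at least $1-1/(10k)$, the arrays agree everywhere, except possibly after the first $n$ samples of special arms $j,\dots,k$.

If $M\ge10k^2$, every successful $R$-round learner has $N\ge nM/(2k)$.

*Proof.* Call an arm *opened* once more than $n$ of its samples have been requested. Treat the output as round $R+1$, in which every arm with $u(x)\ge1/(2k)$ is opened. On any array, at most $N/n+2k$ arms are opened.

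Let $E_j$ be the event that none of special arms $j,\dots,k$ is opened in rounds $1,\dots,j-1$. The event $E_1$ is certain. If the output is an $\epsilon$-solution, then $E_k$ fails.

Fix $j<k$, and run the learner on both arrays with the same internal randomness. If $E_j$ holds and the arrays agree as in property 2, the first $j-1$ rounds are identical. The choices in round $j$ are then identical too. So if $E_{j+1}$ fails as well, the dummy run opens one of special arms $j+1,\dots,k$.

By property 1, this last event has probability at most $(N/n+2k)/M$. Therefore
$$\frac9{10}\le\sum_{j<k}\Pr(E_j\setminus E_{j+1})\le\frac1{10}+\frac{k(N/n+2k)}M.$$
Rearranging proves the claim. ∎

For large $C$, the hypotheses of Theorem 3 give $M\ge10k^2$, $M\asymp SA/k$ and $d\asymp S/k$.

### D.3 Proof of Theorem 3(a)

**Codebooks.** Put $b=1/(8k)$ and
$$\Lambda=\big\lfloor\min\{e^{b^2d/10},\,I^{1/(2k)}\}\big\rfloor,\qquad n=\lfloor\vartheta^{-1}\log\Lambda\rfloor.$$
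For large $C$, we have $\Lambda\ge M$ and $\Lambda\ge(20k^2)^4$. For each $p\in[M]$, draw a codebook $\mathcal C_p$ of $\Lambda$ independent uniform words in $\{\pm1\}^d$. By Hoeffding's inequality, any two of these $M\Lambda$ words satisfy
$$|\langle z,z'\rangle_d|\le b,\tag{17}$$
except on an event of probability at most $(M\Lambda)^2e^{-b^2d/2}\le1/\Lambda$.

All in-patterns will be zero. Let $\mathsf Q_p$ be the law of $n$ samples from an arm whose out-pattern is uniform in $\mathcal C_p$. Let $\bar{\mathsf Q}$ be the average of these laws over $p$.

Relative to the zero pattern, the likelihood ratio of $n$ samples for a fixed word has second moment $(1+\vartheta/2)^n\le\sqrt\Lambda$. The density of $\mathsf Q_p$ is an average of $\Lambda$ independent such ratios. By Cauchy–Schwarz, its expected $\ell_1$ distance from its mean over codebooks is at most $\Lambda^{-1/4}$. The same holds for $\bar{\mathsf Q}$, so $\mathbb E\,\mathrm{TV}(\mathsf Q_p,\bar{\mathsf Q})\le\Lambda^{-1/4}$. By Markov's inequality, we can fix codebooks that satisfy both (17) and
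$$\frac1M\sum_p\mathrm{TV}(\mathsf Q_p,\bar{\mathsf Q})\le2\Lambda^{-1/4}.\tag{18}$$

**Patterns and constraints.** For $j<k$, special arm $j$ receives a uniform word from $\mathcal C_{p_{j+1}}$. Every other arm receives a uniform word from the union of the codebooks. These choices are independent given $p_1,\dots,p_k$.

Let $p(c)$ be the index of the codebook containing a word $c$. For each sequence of words $\mathbf c=(c_1,\dots,c_{k-1})$, impose $\Gamma_{\mathbf c}/10\ge0$, where
$$\Gamma_{\mathbf c}=\varphi'u_0+\theta b+\theta\Big(u(1,1)-\frac1k\Big)+\sum_{j<k}\Big[\theta\,u\big(j+1,p(c_j)\big)-\langle Y_j,c_j\rangle_d\Big].$$
There are $(M\Lambda)^{k-1}\le I$ constraints. They do not depend on the hidden indices or patterns.

The safe policy has $\Gamma_{\mathbf c}\ge\varphi'-\theta/k\ge10\varphi$, so Assumption 1 holds.

The policy with $u_1=\dots=u_k=1/k$ is feasible. Indeed, the $j$-th bracket is zero if $c_j$ is the word of special arm $j$, and is at least $-\theta b/k$ otherwise. Thus (16) applies.

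Now let $\mathbf c$ consist of the words of the special arms. For any policy, (15) and (17) give $\sum_{j<k}\langle Y_j,c_j\rangle_d\ge\theta(\sum_{j<k}u_j-b)$. An $\epsilon$-solution therefore satisfies
$$0\le\Gamma_{\mathbf c}\le\varphi'u_0+\theta(2b-1/k+u_k).$$
By (16), $u_k\ge1/(2k)$.

**Dummy arrays.** For a given $j$, draw the words of special arms $j,\dots,k-1$ from the union of the codebooks instead. The law of this array, given the indices, depends only on $p_1,\dots,p_j$. Keep all other sequences, and couple the first $n$ samples of each changed arm optimally. By (18), the coupling fails with probability at most $2k\Lambda^{-1/4}\le1/(10k)$.

Lemma 5 gives
$$N\ge\frac{nM}{2k}\ge c\,\frac{SAH\log\Lambda}{k^4\varphi^2\epsilon^2}.$$
Finally, $\log\Lambda\asymp\min\{S/k^3,(\log I)/k\}$ and $k\le3R$. ∎

### D.4 Proof of Theorem 3(b)

Draw $z_1,\dots,z_{k-1}$ independently and uniformly from $\{\pm1\}^d$, and set $z_0=z_k=0$. Special arm $j$ has in-pattern $-z_{j-1}$ and out-pattern $z_j$. All other patterns are zero. Impose $\Gamma/10\ge0$, where
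$$\Gamma=\varphi'u_0+\theta\Big(u(1,1)-\frac1k\Big)-\frac1d\sum_{j=0}^k\|Y_j\|_1.$$
This is a constraint of the form (2). By (15), its last term equals $\theta\sum_{j=1}^{k-1}|u_j-u_{j+1}|$.

The safe policy again has $\Gamma\ge10\varphi$, and the policy with $u_1=\dots=u_k=1/k$ is feasible. By the triangle inequality, $\Gamma\le\varphi'u_0+\theta(u_k-1/k)$. So (16) shows that every $\epsilon$-solution has $u_k\ge1/(2k)$.

For the $j$-th dummy array, replace $z_j,\dots,z_{k-1}$ by zero. Its law does not depend on $p_{j+1},\dots,p_k$.

Condition on all indices and on $z_1,\dots,z_{j-1}$, and compare the first $n$ samples of special arms $j,\dots,k$. Take two independent draws $z,z'$ of the remaining patterns. Put $\sigma_l=\langle z_l,z'_l\rangle_d$ for $j\le l<k$, and $\sigma_l=0$ otherwise.

For one sample of special arm $l$, the product of the two likelihood ratios has mean $1+\frac\vartheta2(\sigma_{l-1}+\sigma_l)$ under the dummy law. Hence the $\chi^2$ divergence of the real law from the dummy law satisfies
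$$1+\chi^2\le\mathbb E\exp\Big(n\vartheta\sum_l\sigma_l\Big)\le\exp\Big(\frac{kn^2\vartheta^2}{2d}\Big).$$
Choose $n=\lfloor\sqrt d/(10k^{3/2}\vartheta)\rfloor$, which is at least $1$ for large $C$. Then $\chi^2\le1/(100k^2)$, so the total variation distance is at most $1/(20k)$. All other arms have the same conditional law in both arrays, and can be coupled to agree.

Lemma 5 gives
$$N\ge\frac{nM}{2k}\ge c\,\frac{SAH}{\varphi^2\epsilon^2}\cdot\frac{\sqrt S}{k^6},$$
and $k\le3R$ completes the proof. ∎
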